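# Greedy Inference Is Paid for Twice: Limits on Learning Submodular Shell Mixtures from Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a mixture of submodular shells can be learned from example summaries when inference is greedy. Suppose each example is exactly what the greedy algorithm selects under fixed, unknown weights. If the order of selection is recorded, this summarizer can be learned efficiently. If only the selected set is recorded, we show that the largest fraction of its score that a polynomial-time learner can guarantee is $1-1/e$, assuming one-way functions exist. Relative to the optimum, the threshold is exactly $(1-1/e)^2$. The lower bound holds for coverage shells and applies to every efficient training method and predictor. The loss of $1-1/e$ persists even with two shells, and even when greedy inference with the true weights is optimal on every document.

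## 1 Introduction

A set function $f$ on a finite ground set $V$ is *submodular* when the gain $f(S\cup\{v\})-f(S)$ of an element $v$ never increases as $S$ grows. For monotone $f$, repeatedly adding the element of largest gain achieves a $1-1/e$ fraction of the optimum under a cardinality constraint [22]. This makes submodular functions attractive scores for summarization, provided a good score can be learned.

General submodular functions cannot be learned to within a constant factor [1, 13]. Lin and Bilmes [20] therefore fix a collection of *shells*, templates that produce a submodular function for any document, and learn only their mixture weights from reference summaries. Greedy inference is used in both training and prediction. Their risk bound contains a term, due to approximate inference, that does not decay with the sample size. They suggest that realizability might remove this term, and they expect it to be small because greedy solutions are usually close to optimal.

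Behind these remarks is a basic question. *If some weights make the greedy algorithm reproduce every reference summary, can we efficiently learn to summarize as well as those weights do?* Kulesza and Pereira [19] showed that a particular training rule can fail with approximate inference. Their result leaves room for a better rule, a better loss, or a different predictor.

We show that none of these helps in the worst case. If the summarizer that produced the data achieves a fraction $\beta$ of the optimum, an efficient learner can guarantee $(1-1/e)\beta$ and no more. This holds for every $\beta\in[1-1/e,1]$, and the worst case is $(1-1/e)^2\approx0.40$.

The reason is that a set need not reveal how it was found. We construct coverage shells on which the greedy algorithm reads a secret key from the weights and decrypts the solution of a hard covering problem. It then selects further sentences that erase the record of this computation.

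## 2 Structured Prediction with Greedy Inference

We call the elements of $V$ *sentences*. A *coverage function* is given by a list of concepts, each with a nonnegative rational weight and a set of sentences that cover it. Its value at $S$ is the total weight of the concepts covered by $S$. These are among the simplest truncation mixtures considered in [20].

An instance $\boldsymbol x=(V,k,f_1,\dots,f_M)$ consists of $n$ sentences, a budget $k$, and explicit coverage functions $f_i:2^V\to[0,1]$ instantiating the $M$ shells. Weights $\boldsymbol w\ge0$ define the score
$$s_{\boldsymbol w}(S)=\boldsymbol w^\top\boldsymbol f(S),\qquad |S|\le k.$$

**Definition 1** ($\delta$-greedy run). *A sequence of $k$ distinct sentences is a $\delta$-greedy run if each has at least $1-\delta$ times the largest gain available when it is selected. The greedy run has $\delta=0$ and breaks ties by a fixed order.*

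**Definition 2** (teacher and learner). *A teacher is a distribution over instances together with weights $\boldsymbol w^*$. Its reference summary $\boldsymbol y$ is the set selected by the greedy run for $s_{\boldsymbol w^*}$. A learner is a randomized polynomial-time algorithm that receives polynomially many independent pairs $(\boldsymbol x,\boldsymbol y)$ and a fresh instance, and returns a feasible set $\hat{\boldsymbol y}$.*

A learner need not produce weights or use greedy inference. We compare
$$\mathrm{val}(\text{learner})=\mathbb E\,s_{\boldsymbol w^*}(\hat{\boldsymbol y})\quad\text{with}\quad\mathrm{val}(\text{teacher})=\mathbb E\,s_{\boldsymbol w^*}(\boldsymbol y).$$

A family of teachers is *samplable* if, in time polynomial in a parameter $\lambda$, one can draw a secret that includes $\boldsymbol w^*$ and then draw instances given that secret. For such families, expectations include the secret.

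## 3 Learning Submodular Shell Mixtures

### 3.1 What can be learned

The positive results follow from established techniques (see Section 6). We state them to identify the thresholds.

**Theorem 1.** *Suppose there are $T$ training examples.*

*(a) If each reference is given in its order of selection, one can find in polynomial time weights whose greedy run differs from the teacher's with probability $O(Mk\log(nT)/T)$.*

*(b) Let $A$ be an efficient inference procedure, and let $\rho\in[0,1]$ satisfy $\mathbb E\,s_{\boldsymbol w}(A(\boldsymbol x,\boldsymbol w))\ge\rho\,\mathbb E\,s_{\boldsymbol w}(\boldsymbol y)$ for all $\boldsymbol w\ge0$. However the references were produced, a learner that sees only the sets can achieve*
$$\mathrm{val}(\text{learner})\ge\rho\,\mathrm{val}(\text{teacher})-\|\boldsymbol w^*\|_1\sqrt{2\ln M/T}.$$
*Greedy inference always permits $\rho=1-1/e$.*

The proof is in Appendix A.

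### 3.2 What cannot be learned

Our main result is that the factor in part (b) is optimal for greedy teachers of every quality.

**Theorem 2.** *Assume one-way functions exist. For every $\beta\in[1-1/e,1]$ and $\varepsilon\in(0,1/2)$ there is a samplable family of teachers with the following properties.*

*(i) On every instance, the ratio of $s_{\boldsymbol w^*}(\boldsymbol y)$ to the optimal score is within $\varepsilon$ of $\beta$. If $\beta=1$, then $\boldsymbol y$ is exactly optimal.*

*(ii) For every learner and all sufficiently large $\lambda$,*
$$\mathrm{val}(\text{learner})\le(1-1/e+\varepsilon)\,\mathrm{val}(\text{teacher}),\qquad\mathbb E\big[|\hat{\boldsymbol y}\cap\boldsymbol y|/k\big]\le\varepsilon.$$

*The family can also be given either one of the following properties.*

*(iii) Robustness. The weights are binary, and every $\delta$-greedy run selects the same set $\boldsymbol y$, where $\delta=1/\mathrm{poly}(\lambda)$. If pseudorandom functions of logarithmic depth exist, $\delta$ can be a positive constant.*

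*(iv) Few shells. The number of shells is $O(1/\varepsilon)$, and it is two when $\beta=1$.*

Section 4 gives the construction, and Appendices B and C give the proof. Pseudorandom functions of logarithmic depth exist under, for example, the decisional Diffie–Hellman assumption [21]. The basic assumption in Theorem 2 cannot be weakened.

**Theorem 3.** *If some samplable family of teachers satisfies (ii) with $\varepsilon<1/2$, then one-way functions exist.*

The proof is in Appendix A.

### 3.3 Analysis

The second factor of $1-1/e$ does not arise for every approximate inference procedure. Consider the following one, due to Dughmi [8]. Draw $k$ sentences independently from a distribution $\pi$ on $V$, chosen to maximize the expected score. A concept covered by the sentences in $E$ is hit with probability $1-(1-\pi(E))^k$, which is concave in $\pi$. The procedure is therefore efficient to any inverse-polynomial accuracy, and it also has ratio $1-1/e$.

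If teacher and learner both use this procedure, the teacher's $\pi$ is always a candidate in the learner's maximization. Theorem 1(b) then applies with $\rho=1$, up to optimization error. Table 1 collects the results.

Table 1: Fraction of the optimum that an efficient learner can guarantee, up to vanishing error.

| Teacher's inference | Data recorded | Guarantee |
|---|---|---|
| Concave program | Set | $1-1/e$ |
| Greedy | Sequence | $1-1/e$ |
| Greedy | Set | $(1-1/e)^2$, and no better |

Properties (iii) and (iv) cannot hold together. If $(1-\delta)\boldsymbol w^*\le\boldsymbol w\le\boldsymbol w^*$ coordinatewise, the greedy run for $\boldsymbol w$ is $\delta$-greedy for $\boldsymbol w^*$. For constant $M$ and weights of polynomial bit length, a geometric grid of polynomial size contains such a $\boldsymbol w$. Searching the grid for consistent weights would then learn the teacher.

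## 4 Submodular Shells That Compute

We now turn a circuit and a set system into an instance. Fix a small constant $\eta>0$. We are given:

- sets $B_1,\dots,B_N\subseteq U$, each of size $|U|/\kappa$, where $\kappa\le N\le C\kappa$ for a constant $C$;
- a circuit $\Gamma$ with $p$ inputs and $N$ outputs.

A *valid key* is an input $a\in\{0,1\}^p$ for which the sets indexed by $J=\{j:\Gamma(a)_j=1\}$ partition $U$. The construction does not use a key.

We take $\Gamma$ to be layered, of depth $d\ge1$ and fan-out at most two. Each non-input gate is the AND of one or two literals from the preceding layer. Any circuit can be put in this form with polynomial overhead. Logarithmic depth is preserved by unfolding the circuit into formulas and distributing the inputs through binary trees.

### 4.1 Parameters

If $\beta=1$, let $m=1$. Otherwise let $m$ be the least power of two with $m\ge1/\eta$. Define
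$$\mu_q=(1-1/m)^q\ \ (0\le q<m),\qquad\bar\mu=\frac1m\sum_q\mu_q=1-(1-1/m)^m,\qquad\beta'=\max\{\beta,\bar\mu\},$$
with $\mu_0=1$. Then $1/e\le\mu_q\le1$, $\bar\mu\ge1/2$, and $|\beta'-\beta|\le\eta$.

Let $D=\lceil100C/\eta\rceil$. Put $\theta=1/(16(D+32))$ if $d$ is logarithmic in $\lambda$, and divide this value by $d$ otherwise. In both cases $(1+3\theta)^d$ is polynomially bounded. Choose a polynomially bounded $R$, equal to $D$ times a power of two, such that $K=mR\kappa$ satisfies
$$24\,|\Gamma|\,(1+3\theta)^d\le\eta\sqrt K/2.\tag{1}$$

There are $m$ *main shells* $f_i$, indexed by $i\in\mathbb Z_m$, and $p$ *key shells*. We describe unnormalized concept weights. Dividing them all by $2K$ will put every shell in $[0,1]$.

### 4.2 Sentences and concepts

**Content sentences.** Take a copy of the set system for each *block* $b\in\mathbb Z_m$ and each $r\in[R]$. Split each point of each copy into $K$ slices. This gives *content concepts* $(b,r,u,t)$, with $u\in U$ and $t\in[K]$, whose weight in $f_i$ is
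$$\mu_{(b-i)\bmod m}\cdot\frac{\kappa}{|U|K}.$$
The content sentence $(b,r,j)$ covers all $(b,r,u,t)$ with $u\in B_j$, for a total weight of $\mu_{(b-i)\bmod m}$. All content concepts together weigh $K\bar\mu$. Given a valid key, call the $K$ content sentences with $j\in J$ *planted*.

**Decoy sentences.** These are present only when $\beta<1$. There is a decoy $(i,t)$ for each $i\in\mathbb Z_m$ and $t\in[K]$. In $f_i$, it covers every content concept in slice $t$ and a private concept of weight $\bar\mu/\beta'-\bar\mu$. Its total value is $\bar\mu/\beta'\le1$. It covers nothing in any other shell.

**Gate sentences.** Extend each output of $\Gamma$ by a complete binary tree of copying gates with $mR/D$ leaves. Assign the $mR$ content sentences with index $j$ to the leaves of the $j$th tree, $D$ to a leaf. Number the layers by height, from $0$ at the leaves to $H$ at the inputs, and put
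$$v_h=8(1+3\theta)^h.$$

A gate $g$ of height $h$ has two sentences, $g^0$ and $g^1$, representing its possible values. Their concepts are the same in every main shell.

1. Both cover a *shared concept*, of weight $v_h/2$ if $h\ge1$ and $v_0-1/8$ if $h=0$.
2. Each wire into $g$ has a *tag* concept of weight $2\theta v_h$. It is covered by $g^1$ and by the sentence of the source gate that makes the wire's literal false.
3. If $g$ is a leaf, each content sentence assigned to it has a tag of weight $\theta$, covered by that sentence and by $g^0$.
4. Each of $g^0,g^1$ has a private concept. Its weight is chosen so that the total value of $g^0$ is $v_h$ and that of $g^1$ is $(1+\theta)v_h$. For an input gate, the total for $g^1$ is instead $(1-\theta)v_H$.

The $j$th key shell has one concept, of weight $2\theta v_H$, covered only by $g^1$ for the $j$th input gate $g$.

The private weights are positive. For $h\ge1$, a sentence covers tags of total weight at most $8\theta v_h$, so its private concept weighs at least $v_h/4\ge2$. For $h=0$, its tags weigh at most $(32+D)\theta\le1/16$, so its private concept weighs at least $1/16$.

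The circuit is a negligible part of the instance. The two sentences of a gate cover weight at most $3v_h$, including any key concept. The trees have at most $CK/(D2^h)$ gates of height $h$, so they contribute at most $50CK/D\le\eta K/2$. The tree height $h_0$ satisfies $(1+3\theta)^{h_0}\le2^{h_0/2}\le\sqrt K$, so by (1) the gates of $\Gamma$ also contribute at most $\eta K/2$. Hence
$$\text{gate sentences number at most }\eta K\text{ and cover total weight at most }\eta K.\tag{2}$$

### 4.3 The greedy summary

Given a valid key $a$, call $g^0$ or $g^1$ *correct* if it represents the value of $g$ on input $a$, and *wrong* otherwise. Let $Y(J)$ consist of:

- all planted sentences;
- both sentences of every gate of positive height;
- the correct sentence of every leaf and, if $\beta=1$, the wrong one too.

The leaf values are determined by $J$, so $Y(J)$ can be computed from the instance and $J$ **without the key**. Set $k=|Y(J)|$. This number does not depend on $J$, and $K\le k\le(1+\eta)K$.

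**Lemma 1.** *Let $a$ be a valid key. Give weight one to any single main shell $f_{i^*}$, zero to the other main shells, and $a_j$ to the $j$th key shell. Then every $(\theta/2)$-greedy run selects exactly $Y(J)$.*

**Lemma 2.** *The input gates can be modified, preserving (2), so that one shell with weight $\omega=\sum_ja_j2^{-j}+2^{-p-1}$ replaces all key shells. The greedy run still selects exactly $Y(J)$.*

The proofs are in Appendix B.

## 5 Application to Document Summarization

Take $\beta=1$ and read the concepts as weighted words. The reference covers every concept, so $s_{\boldsymbol w^*}(S)/s_{\boldsymbol w^*}(\boldsymbol y)$ is a weighted word recall against the reference, in the style of ROUGE. Define the loss
$$\ell(S)=s_{\boldsymbol w^*}(\boldsymbol y)-s_{\boldsymbol w^*}(S).$$
This loss is linear in the shell values, and the generalized hinge loss of [20] is zero at $\boldsymbol w^*$. Greedy inference at $\boldsymbol w^*$ is exact and has zero risk. Yet by Theorem 2, every efficiently learned, efficient predictor has risk at least $(1/e-\varepsilon)\,\mathrm{val}(\text{teacher})$.

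The theorem in [20] is stated for the exact maximizer as predictor, and we do not contradict it. For a predictor that can actually be run, realizability does not make the risk vanish, even when greedy inference is perfect at the true weights. Theorem 1(b) gives a condition that does suffice: inference should be accurate on average at *all* weights.

Shells are meant to transfer across documents of any size, and here greedy inference also has a statistical cost.

**Corollary 1.** *For every $T$ there is a random two-shell teacher such that any algorithm given $T$ examples, however long it runs, fails to reproduce the next reference with probability at least $1/4$.*

*Proof.* Use Lemma 2 with $\beta=1$, $p=2T$ and a uniform key. Let $B_1=B_2=U$ and $\kappa=1$. To draw an instance, pick $j\in[p]$ uniformly and let $\Gamma$ output $(a_j,1-a_j)$. The reference reveals $a_j$ and nothing else. With probability at least $1/2$ the test index is new, and then the two possible references are equally likely. ∎

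## 6 Related work

Kulesza and Pereira [19] introduced separability with respect to an approximate inference algorithm and exhibited failures of perceptron training. Finley and Joachims [12] analyzed cutting-plane training with approximate inference. Sontag et al. [24] proved that deciding separability under exact inference is NP-hard. Differentiable versions of the greedy algorithm have been used to learn from sets [26], and Bilmes [3] surveys the wider literature. To our knowledge, no earlier result gives a tight limit for all efficient learners of a greedy summarizer. The lower bounds for optimization from samples [2] concern different data, namely function values on random sets. Dughmi and Vondrák [9] study a related incompatibility between approximation and truthfulness.

Theorem 1(a) combines stepwise training, as in Collins and Roark [7], with a counting argument of the kind used by Gupta and Roughgarden [16]. Theorem 1(b) is the apprenticeship method of Syed and Schapire [25] with an approximate oracle, as in [6]. Raman et al. [23] obtain a related $1-1/e$ guarantee from preference feedback.

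The lower bound also draws on known ideas. Cryptographic hardness for arbitrary hypothesis representations is classical [18], and Ullman and Vadhan [27] combined cryptography with probabilistically checkable proofs. Circuit simulation by greedy procedures is standard in P-completeness [15]. Our decoys adapt the usual tight example for the greedy bound [22]. Joshi et al. [17] show that autoregressive models can be hard to learn when their intermediate tokens are hidden. In our setting every selected element is visible, and only the order is missing. The new ingredients are a robust coverage simulation that erases its own trace, and the shifted block weights that make the two approximation losses multiply.

## 7 Conclusions

Learning from unordered greedy summaries costs a factor of $1-1/e$ beyond whatever the teacher loses, and one-way functions make this cost unavoidable. Recording the order of selection removes it. Our lower bound uses constructed distributions that depend on the teacher's secret, so it does not predict performance on a particular corpus. It also uses a budget tied to the document. Whether budgets drawn independently of the document can substitute for the missing order remains open.

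## A Proofs of Theorems 1 and 3

**Consistent weights generalize.** Fix $2T$ instances, each with at most $n$ sentences and budget at most $k$. Given the first $j-1$ greedy choices on all of them, the $j$th choices are determined by the signs of at most $2Tn^2$ linear forms in $\boldsymbol w$. These forms have at most $(4Tn^2+1)^M$ sign patterns. As $\boldsymbol w$ varies, there are therefore at most $\Pi=(4Tn^2+1)^{Mk}$ tuples of runs.

For $T\ge8/\gamma$, the double-sampling bound [4] says that the probability that some consistent $\boldsymbol w$ has error above $\gamma$ is at most
$$2\Pi\,2^{-\gamma T/2}.\tag{3}$$
This holds whether consistency and error refer to sequences or to sets.

**Theorem 1(a).** Each observed choice imposes homogeneous linear inequalities on $\boldsymbol w$, strict or weak according to the tie rule. Replace each "$>0$" by "$\ge1$". A multiple of $\boldsymbol w^*$ is feasible, so linear programming finds consistent nonnegative weights. Now apply (3). ∎

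**Theorem 1(b).** Run exponential weights on the simplex. In round $t$, use its current vector $\boldsymbol w_t$ to form the loss vector
$$\boldsymbol z_t=\boldsymbol f_t(A(\boldsymbol x_t,\boldsymbol w_t))-\rho\boldsymbol f_t(\boldsymbol y_t)\in[-1,1]^M.$$
The standard regret bound [5] gives, for every $i$,
$$\sum_tz_{t,i}\ge\sum_t\boldsymbol w_t^\top\boldsymbol z_t-\sqrt{2T\ln M}.$$
Since $\boldsymbol w_t$ is independent of example $t$, the hypothesis gives $\mathbb E\,\boldsymbol w_t^\top\boldsymbol z_t\ge0$. Take expectations, multiply by $w_i^*/T$, and sum over $i$. This is the claimed bound for the learner that returns $A(\boldsymbol x,\boldsymbol w_t)$ with $t$ uniform. ∎

**Theorem 3.** By (3), there is a polynomial $T$ such that, with probability at least $7/8$, all weights consistent with $T$ unordered examples have error at most $1/8$. Consider the efficient map from the samplers' random bits to these examples. Any preimage yields consistent weights.

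An algorithm that inverts this map with probability at least $3/4$ thus gives a learner with $\Pr[\hat{\boldsymbol y}=\boldsymbol y]\ge1/2$. By (ii), this is impossible for all large $\lambda$. The map is therefore weakly one-way, which implies that one-way functions exist [14]. ∎

## B Proofs of Lemmas 1 and 2

**Lemma 1.** Since $(1-\theta/2)(1+\theta)>1$, a sentence cannot be selected when another has a positive gain at least $1+\theta$ times as large. We follow the run through three phases.

*Computation.* Call a gate *resolved* once one of its sentences has been selected. While unresolved gates remain, let $h$ be their largest height. We claim that the selected set consists of:

- the correct sentences of all gates above height $h$, and of some gates at height $h$;
- possibly some wrong sentences of height at least $h+2$.

This holds initially. Assume it holds now, and let $g$ be unresolved at height $h$. Its outgoing tags are uncovered. An incoming tag is covered exactly when the corresponding literal is false.

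Thus $g^0$ has gain $v_h$. The gain of $g^1$ is $(1+\theta)v_h$ if the gate's value is one, and at most $(1-\theta)v_h$ otherwise. For input gates, the key shell gives the same conclusion. So the correct sentence has gain at least $v_h$, and the wrong one cannot be selected.

The following gains are all at most $v_h/(1+\theta)$, so these sentences cannot be selected either.

- A gate sentence of lower height has gain at most $(1+\theta)v_{h-1}$.
- A wrong sentence of a resolved gate at height $h$ or $h+1$ has lost its shared concept. Its gain is at most $(1/2+\theta)v_{h+1}$.
- A content or decoy sentence has gain at most $1+\theta$.

The next selection is therefore a correct sentence at height $h$ or a wrong one at height at least $h+2$. This preserves the claim.

*Erasure.* All gates are now resolved. Every remaining gate sentence of positive height has gain at least $2$ from its private concept. All other gains are at most $1+\theta$. Hence all remaining gate sentences of positive height are selected next.

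*Content.* The selected leaf sentences cover the tags of exactly the unplanted content sentences. Suppose that only planted sentences have been added in this phase, and that some remain. Let $q$ be the least value of $(b-i^*)\bmod m$ among them.

Planted sets in a copy are disjoint, so some planted sentence has gain $\mu_q+\theta\ge(1+\theta)\mu_q$. Every available sentence that is not planted has gain at most $\mu_q$:

- An unplanted content sentence has gain zero in a completed block, and at most $\mu_q$ in any other block.
- A decoy has gain at most $1-\frac1m\sum_{q'<q}\mu_{q'}=\mu_q$.
- A wrong leaf sentence has gain at most $1/8+8\theta<1/e\le\mu_q$.

So all planted sentences are selected. If $\beta<1$, the budget is now exhausted. If $\beta=1$, the wrong leaf sentences are the only ones with positive gain, and they fill the remaining budget. In both cases the selected set is $Y(J)$. ∎

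**Lemma 2.** Let $g_1,\dots,g_p$ be the input gates. Put $\xi=\theta/(4p)$ and $L_j=v_H+4\xi(p-j)$.

In the single key shell, give each $g_j^1$ a private concept of weight $\xi$. In the main shells, for every $l<j$, add a tag of weight $\xi2^{-l}$ covered by $g_l^1$ and $g_j^1$. Adjust the private weights so that the main-shell totals of $g_j^0$ and $g_j^1$ are $L_j$ and $L_j-\xi2^{-j}$.

These totals remain within $\theta v_H$ of $v_H$, with or without the key shell. The tags of each input sentence still weigh at most $8\theta v_H$. So (2) and the bounds on private weights and wrong sentences remain valid.

Suppose exactly the correct sentences of $g_1,\dots,g_{j-1}$ have been selected. Then $g_j^0$ has gain $L_j$, and $g_j^1$ has gain
$$L_j+\xi\Big(\omega-\sum_{l<j}a_l2^{-l}-2^{-j}\Big).$$
The bracket is positive if $a_j=1$ and negative if $a_j=0$. Later input sentences have gain at most $L_{j+1}+\xi<L_j$, and all other gains are below $v_H$. The greedy run therefore resolves the inputs correctly and in order. From then on, the proof of Lemma 1 applies unchanged. ∎

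## C Proof of Theorem 2

Set $\eta=\varepsilon/10$. We use two published results.

**Coverage gap** (Feige [10]; see [11] for the form with a variable number of sets). *There are a constant $C_0$, depending on $\eta$, and a polynomial-time map from Boolean formulas to an integer $\kappa$ and a system of at most $C_0\kappa$ subsets of a universe $U$, each of size $|U|/\kappa$, such that:*

- *if the formula is satisfiable, $\kappa$ of the sets partition $U$, and they can be computed in polynomial time from a satisfying assignment;*
- *otherwise, for every $t$, any $t$ sets cover at most a $1-e^{-t/\kappa}+\eta$ fraction of $U$.*

The second property is trivial for $t\ge\kappa\ln(1/\eta)$. The size bound and the computability of the partition are features of Feige's reduction. It has one set for each prover, question and constant-length answer, and the honest answers give the partition.

**Pseudorandomness** (Håstad–Impagliazzo–Levin–Luby and Goldreich–Goldwasser–Micali; see [14]). *If one-way functions exist, there are a pseudorandom generator $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ and a pseudorandom function family $F_a:\{0,1\}^{2\lambda}\to\{0,1\}$ with keys of length $p=\mathrm{poly}(\lambda)$.*

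### C.1 The teachers

The secret is a random key $a$ and an independent uniform $i^*\in\mathbb Z_m$. The weights are those of Lemma 1 for property (iii), or of Lemma 2 for property (iv). An instance is drawn as follows.

1. Choose a uniform seed $\sigma$ and put $\zeta=G(\sigma)$. Apply the coverage reduction to the formula asserting that $\zeta$ lies in the range of $G$. Use $\sigma$ to compute a partition.
2. Replace every set by $\lceil1/\eta\rceil$ identical copies, giving $B_1,\dots,B_N$ and $C=C_0\lceil1/\eta\rceil$. For each set of the partition, choose one copy uniformly. Let $J$ be the chosen indices.
3. Choose a uniform $\nu\in\{0,1\}^\lambda$ and put $c_j=\mathbf 1[j\in J]\oplus F_a(\nu,j)$ for $j\in[N]$.
4. Let $\Gamma$ map an input $a'$ to $(c_j\oplus F_{a'}(\nu,j))_{j\in[N]}$. Output the instance of Section 4.

This takes polynomial time. The circuit $\Gamma$ is built from $c$ and $\nu$ alone, and has logarithmic depth if $F$ does. The key $a$ is valid, so $\boldsymbol y=Y(J)$. Lemma 1 gives (iii), and Lemma 2 gives (iv) with $M=m+1$.

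### C.2 The teacher's score

We use unnormalized scores. The reference covers all content concepts and contains no decoy, so by (2),
$$K\bar\mu\le s_{\boldsymbol w^*}(\boldsymbol y)\le K(\bar\mu+\eta).\tag{4}$$

If $\beta=1$, it covers every concept and is optimal. Otherwise, the $K$ decoys $(i^*,t)$ score $K\bar\mu/\beta'$, while all concepts together weigh at most $K(\bar\mu/\beta'+\eta)$. Since $\bar\mu\ge1/2$, the teacher's ratio is within $2\eta$ of $\beta'$, and so within $3\eta$ of $\beta$. This proves (i).

### C.3 The learner's score

Let $Z\in[0,1]$ be the fraction of $U$ covered by the content sentences of $\hat{\boldsymbol y}$, averaged over the $mR$ copies of the set system.

Neither the instances nor the references depend on $i^*$. We may therefore fix everything else and average over $i^*$. Content sentences cover content concepts of average weight $K\bar\mu Z$. Each decoy, if there are any, adds at most $1/m\le\eta$ on average. The remaining concepts add at most $\eta K$ by (2). Since $k\le2K$,
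$$\mathbb E_{i^*}\,s_{\boldsymbol w^*}(\hat{\boldsymbol y})\le K(\bar\mu Z+3\eta).\tag{5}$$

We bound $\mathbb EZ$ by changing the experiment twice.

*First, replace $F_a$ in step 3 by a truly random function.* Continue to define each reference as $Y(J)$. The whole experiment can be run efficiently with oracle access to the function in step 3, because neither step 4 nor $Y(J)$ needs the key. Both $Z$ and $|\hat{\boldsymbol y}\cap\boldsymbol y|/k$ are bounded and efficiently computable in this experiment. Their expectations therefore change by $o(1)$.

Except with negligible probability, the test string $\nu$ differs from every training string. The test vector $c$ is then uniform and independent of the rest of the data. In particular, the learner's view is independent of the choices of copies in step 2. Each content sentence it returns is planted with probability at most $\eta$. Counting the gate sentences by (2), we obtain, also in the original experiment,
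$$\mathbb E\big[|\hat{\boldsymbol y}\cap\boldsymbol y|/k\big]\le2\eta+o(1).$$

*Second, replace the test string $\zeta=G(\sigma)$ by a uniform string.* With $c$ uniform, neither the test instance nor $Z$ requires $\sigma$. So $\mathbb EZ$ again changes by $o(1)$.

With probability at least $1-2^{-\lambda}$, the formula is now unsatisfiable. Suppose the learner uses $t_{b,r}$ sentences in copy $(b,r)$. These numbers sum to at most $k\le(1+\eta)K$, so concavity gives
$$Z\le\frac1{mR}\sum_{b,r}\big(1-e^{-t_{b,r}/\kappa}+\eta\big)\le1-e^{-k/K}+\eta\le1-1/e+2\eta.$$

Hence $\mathbb EZ\le1-1/e+2\eta+o(1)$ in the original experiment. Divide (4) and (5) by $2K$, take expectations, and use $\bar\mu\ge1/2$:
$$\frac{\mathrm{val}(\text{learner})}{\mathrm{val}(\text{teacher})}\le\mathbb EZ+\frac{3\eta}{\bar\mu}\le1-\frac1e+8\eta+o(1).$$
Since $\eta=\varepsilon/10$, property (ii) holds for all sufficiently large $\lambda$. ∎
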